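\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mx}[1]{\|#1\|_{\infty}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{E}}}

\begin{document}

\title{A Short Convergence Proof for Meta Reinforcement Learning with Personalized Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Personalized meta-reinforcement learning (pMeta-RL) trains one Q-table per task and ties these tables to a shared meta Q-table. Its convergence theorem, due to Wang et al., was obtained by adapting a long argument from federated optimization. This paper gives a short proof. Subtracting two regularized Bellman equations bounds the diversity of the tasks, and looking at the largest local step bounds the error of a whole round. One descent inequality then yields the theorem with explicit constants, for every regularization weight, and without the slowest decaying term of the original bound. The original analysis also treats the update direction as a gradient, which it need not be. We remove that premise by a separate contraction argument, at the price of a factor depending on the discount. An example shows that some such factor is necessary.
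\end{abstract}

\section{Introduction}
Reinforcement learning (RL) usually needs a large amount of data for each new task, and meta-RL tries to lower this cost by sharing what is learned across tasks. When the tasks disagree, however, a single shared policy may serve none of them well.

The pMeta-RL algorithm of Wang, Wang, Shao, Li, Hao and Li \cite{pmeta} therefore gives each task a personalized Q-table, which is pulled towards a meta Q-table with weight $\lambda$. Their main result \cite[Theorem~2]{pmeta} says that the meta table becomes nearly stationary and that the personalized tables stay near it. Its proof parallels the analysis of pFedMe \cite{pfedme} and has three laborious parts. The variance of the task gradients is bounded in terms of itself, which forces $\lambda^2>8$. A recursion for the squared local drift is derived and unrolled. The squared meta-update is then split into three terms, and the first two estimates are substituted into them.

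In this paper we show that all three computations can be avoided. The main observation is that the Bellman contraction bounds the difference between two personalized tables directly, with no reference to the size of any gradient.

\subsection{Main Contributions}
First, we prove both parts of \cite[Theorem~2]{pmeta} under the hypotheses used there (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). The proof consists of two lemmas of a few lines each and a telescoping sum. The only outside result it needs is the Banach fixed-point theorem.

Second, the shorter proof gives more. It holds for all $\lambda>0$ and removes the term of order $C^{-1/2}$, where $C$ is the number of rounds. Its diversity constant also vanishes for identical tasks, unlike the original one.

Finally, we treat the case in which the update direction is not a gradient. Theorem~\ref{thm:free} gives bounds of the same form in the maximum norm, with no smoothness hypothesis and from any initial table. This supplement is not used in the proof of the main theorem.

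\section{Related Works}
\subsection{Personalized Federated Learning}
The closest work to \cite{pmeta} is pFedMe \cite{pfedme}, where the personalized model is a proximal point and the outer objective is an average of Moreau envelopes. Its drift analysis is of the kind used in \cite{scaffold}. Mishchenko, Hanzely and Richt\'arik \cite{moreau} study such objectives by inexact-gradient and virtual-iterate arguments. Their methods take one outer step per aggregation, and their nonconvex result assumes a diversity bound that has to be proved here. The descent inequality we use is the standard one for biased gradients; see \cite{biased}.

\subsection{Local and Incremental Methods}
Two ideas from the analysis of random reshuffling \cite{rr} appear below. One is to absorb a drift term into the left side of its own bound. We apply it to the largest unsquared step. The other, used only for Theorem~\ref{thm:free}, is to compare the iterates with points that move away from the solution during a round. Malinovsky et al.\ \cite{fixedpoint} prove linear convergence to a neighborhood for local iterations of exactly evaluated contractions. Theorem~\ref{thm:free} is a result of that type which allows inexact evaluations and a server step size.

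\subsection{Federated and Meta Reinforcement Learning}
Maximum-norm analyses of federated Q-learning in heterogeneous environments are given in \cite{jin,fedq} for plain averaging of Q-tables. Bertsekas \cite{bertsekas} studies the proximal map of a fixed-point operator, and its composition with that operator. Toghani et al.\ \cite{toghani} use Moreau envelopes in policy-gradient meta-RL. We know of no proof of \cite[Theorem~2]{pmeta} other than the original.

\section{Problem Formulation}
\subsection{Preliminaries}
As in the analysis of \cite{pmeta}, there are $N$ tasks with common finite state and action sets $\mathcal S,\mathcal A$ and a discount $\gamma\in[0,1)$. Task $i$ has transitions $\cP_i$ and rewards $|\cR_i|\le\cR_{\max}$. Put $B=\cR_{\max}/(1-\gamma)$. A bar denotes the average over tasks. The Bellman operators
\[
(T_iX)(s,a)=\cR_i(s,a)+\gamma\sum_{s'}\cP_i(s'|s,a)\max_{a'}X(s',a')
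\]
and their average $\bar T$ are $\gamma$-contractions in $\mx{\cdot}$, since maxima and averages are nonexpansive.

Fix any probability vector $\nu$ on $\mathcal S\times\mathcal A$, and let
\[
\langle X,Y\rangle=\sum_{s,a}\nu(s,a)X(s,a)Y(s,a),\quad \|X\|^2=\langle X,X\rangle.
\]
This seminorm satisfies $\|X\|\le\mx{X}$. A point mass gives the entry-by-entry estimates of \cite{pmeta}, and uniform $\nu$ gives the normalized Euclidean norm.

\subsection{Personalized Q-tables}
\begin{definition}[Personalized table and residual]
Let $\lambda>0$. The \emph{exact personalized table} $J_iQ$ is the solution $X$ of
\begin{equation}\label{eq:J}
(1+\lambda)X=T_iX+\lambda Q.
\end{equation}
The \emph{residuals} are $g_i(Q)=\lambda(Q-J_iQ)$ and $g=\frac1N\sum_i g_i$.
\end{definition}

The solution exists and is unique because the map $X\mapsto(T_iX+\lambda Q)/(1+\lambda)$ is a contraction. In \cite{pmeta}, the objects $J_iQ$, $g_i$ and $g$ are written $Q_i^*$, $\nabla\cL_i$ and $\nabla\cL$; see the proofs of Lemmas~4 and~5 there.

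\section{The Algorithm and Its Analysis}
\subsection{Personalized Value Iteration}
The algorithm starts from a fixed table $Q_0$. In round $c$, task $i$ sets its auxiliary table to $Y_{i,c,0}=Q_c$. For $r=0,\dots,R-1$ it computes an approximation $X_{i,c,r}$ of $J_iY_{i,c,r}$ and updates
\begin{align*}
Z_{i,c,r}&=\lambda(Y_{i,c,r}-X_{i,c,r}),\\
Y_{i,c,r+1}&=Y_{i,c,r}-\eta Z_{i,c,r}.
\end{align*}
The next meta table is
\begin{equation}\label{eq:meta}
Q_{c+1}=(1-\beta)Q_c+\frac\beta N\sum_iY_{i,c,R}=Q_c-hZ_c,
\end{equation}
where $\eta,\beta>0$, $h=\eta\beta R$ and $Z_c=\frac1{NR}\sum_{i,r}Z_{i,c,r}$. The effective step $h$ is called $\tilde\eta$ in \cite{pmeta}.

The approximations are computed, starting from $Q_c$, by sampled steps. Each step moves an entry $X(s,a)$ part of the way towards
\begin{equation}\label{eq:inner}
\frac{\cR_i(s,a)+\gamma\max_{a'}X(s',a')+\lambda Y_{i,c,r}(s,a)}{1+\lambda}.
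\end{equation}
They enter the theorem only through their accuracy. We let $\delta\ge0$ be any number such that
\begin{equation}\label{eq:delta}
\E\mx{X_{i,c,r}-J_iY_{i,c,r}}^2\le\delta^2\quad\text{for all }i,c,r.
\end{equation}
This includes the entrywise error bound $\delta$ of \cite{pmeta}. The errors need not be small, independent or unbiased.

\subsection{Theoretical Analysis}
We begin with the hypotheses, in the form in which \cite{pmeta} uses them.

\begin{assumption}\label{as:div}
For all $i,s,a$, we have $|\cR_i(s,a)-\bar\cR(s,a)|\le\sigma_{1,i}$ and $\|\cP_i(\cdot|s,a)-\bar\cP(\cdot|s,a)\|_1\le\sigma_{2,i}$.
\end{assumption}

As in \cite{pmeta}, put $\sigma_i=\sigma_{1,i}+\gamma B\sigma_{2,i}$ and $\sigma^2=\frac1N\sum_i\sigma_i^2$. The assumption is printed there without the absolute value and the norm, but both are needed in Lemma~3 there. Section~\ref{sec:exdiv} covers the literal reading.

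\begin{assumption}\label{as:smooth}
The meta tables satisfy $\mx{Q_c}\le B$. There are $L>0$ and a function $\cL$, bounded below by $\cL^*$, such that any two meta or auxiliary tables $Q,Q'$ of a run satisfy
\begin{gather*}
\|g_i(Q')-g_i(Q)\|\le L\|Q'-Q\|\quad\text{for all }i,\\
\cL(Q')\le\cL(Q)+\langle g(Q),Q'-Q\rangle+\tfrac L2\|Q'-Q\|^2.
\end{gather*}
\end{assumption}

These three conditions are used in \cite{pmeta} in the proofs of Lemma~3, Lemma~5 and Theorem~2, respectively. The last two express its premise that $g_i=\nabla\cL_i$ with $\cL_i$ being $L$-smooth.

Our step-size condition is
\begin{equation}\label{eq:step}
Lh\le\min\{1,\beta/2\}.
\end{equation}
It is weaker than that of \cite{pmeta}, whose statement forces $Lh\le1/102$ and whose proof also requires $Lh\le\beta/2$. We write
\[
\tau=L\eta(R-1)\le Lh/\beta\le\tfrac12,\qquad \varepsilon=3\lambda\delta+4\tau\sigma,
\]
and we let $\Delta$ be any positive number with $\Delta\ge\cL(Q_0)-\cL^*$.

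\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:div} and~\ref{as:smooth} and condition \eqref{eq:step} hold, and put $G_c=(\E\|g(Q_c)\|^2)^{1/2}$. For all $\lambda>0$, $C\ge1$ and $c\ge0$,
\begin{align*}
(a)\quad&\frac1C\sum_{c=0}^{C-1}G_c^2\le\frac{4\Delta}{hC}+\varepsilon^2,\\
(b)\quad&\frac1N\sum_{i=1}^N\E\|X_{i,c,0}-Q_c\|^2\le\frac{3G_c^2}{\lambda^2}+3\delta^2+\frac{12\sigma^2}{\lambda^2}.
\end{align*}
\end{theorem}

As in the proof in \cite{pmeta}, a rate follows by choosing the step according to the number of rounds.

\begin{corollary}\label{cor:rate}
Under the same assumptions, let $\hat\eta_2$ be any step allowed by \eqref{eq:step}, and let $W\ge32L^2\sigma^2$. Take $h=\min\{\hat\eta_2,(\beta^2\Delta/(WC))^{1/3}\}$, with $h=\hat\eta_2$ if $W=0$. Then
\[
\frac1C\sum_{c=0}^{C-1}G_c^2\le\frac{4\Delta}{\hat\eta_2C}+\frac{5\Delta^{2/3}W^{1/3}}{(\beta C)^{2/3}}+18\lambda^2\delta^2.
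\]
\end{corollary}

Both statements are proved in the Appendix.

\begin{remark}[Recovering the original theorem]
For $\lambda^2>8$, the diversity constant of \cite{pmeta}, denoted $\sigma_2^2$ there, is
\[
\Sigma^2=\frac{2\lambda^2}{\lambda^2-8}(\sigma^2+\gamma B)\ge2\sigma^2.
\]
Part (a) of \cite[Theorem~2]{pmeta} bounds $\E\|\nabla\cL(Q^{\pi,*})\|^2$, which in its proof is the average of the $G_c^2$, by a constant times
\begin{multline*}
\frac{\Delta}{\hat\eta_2C}+\frac{\Delta^{2/3}\bigl(96L^2(\lambda^2\delta^2+\Sigma^2)\bigr)^{1/3}}{(\beta C)^{2/3}}\\
+\frac{(3\Delta L\Sigma^2)^{1/2}}{\sqrt C}+3\lambda^2\delta^2.
\end{multline*}
Here $\hat\eta_2$ is the cap on the step, as in \cite{pfedme}. Corollary~\ref{cor:rate} with $W=96L^2(\lambda^2\delta^2+\Sigma^2)$ gives this bound with constant $6$, even after the third term is deleted.

The right side of Theorem~\ref{thm:main}(b) is at most $\frac38G_c^2+3(\delta^2+2\Sigma^2/\lambda^2)$. Averaging over $c$ gives part (b) of the original. That part is printed as a sum over tasks but proved for their mean; multiplying by $N$ gives the sum.
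\end{remark}

\begin{remark}[Boundedness]
The condition $\mx{Q_c}\le B$ holds automatically if $\mx{Q_0}\le B$, $\lambda\eta\le1$ and $\lambda h\le1$. Indeed, the target \eqref{eq:inner} lies in $[-B,B]$ whenever the entries of $X$ and $Y$ do, and each auxiliary update is a convex combination. The table $Q_{c+1}$ is also a convex combination of $Q_c$ and the $X_{i,c,r}$, because the latter have total weight $\beta(1-(1-\lambda\eta)^R)\le\lambda h\le1$.
\end{remark}

\subsection{Extension Beyond the Gradient Setting}
The premise that $g_i$ is a gradient is a serious restriction, as Section~\ref{sec:exgrad} shows. The next theorem dispenses with Assumption~\ref{as:smooth} entirely.

\begin{theorem}\label{thm:free}
Suppose that Assumption~\ref{as:div} holds, and that \eqref{eq:step} holds with $L=\frac{\lambda(1+\gamma)}{1+\lambda}$. Put $\kappa=\frac{1+\gamma}{1-\gamma}$. Then $g$ has a unique zero $Q^\circ$. For any $Q_0$, the numbers $\Gamma_c=L(\E\mx{Q_c-Q^\circ}^2)^{1/2}$ satisfy $\E\mx{g(Q_c)}^2\le\Gamma_c^2$ and
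\begin{equation}\label{eq:geo}
\Gamma_c\le\Bigl(1-\frac{Lh}{2\kappa}\Bigr)^c\,\Gamma_0+\frac{\kappa\varepsilon}2.
\end{equation}
Moreover, with $\Delta_\infty=L\mx{Q_0-Q^\circ}^2$,
\begin{align*}
(a)\quad&\frac1C\sum_{c=0}^{C-1}\Gamma_c^2\le\kappa^2\Bigl(\frac{4\Delta_\infty}{hC}+\varepsilon^2\Bigr),\\
(b)\quad&\frac1N\sum_{i=1}^N\E\mx{X_{i,c,0}-Q_c}^2\le\frac{3\Gamma_c^2}{\lambda^2}+3\delta^2+\frac{12\sigma^2}{\lambda^2}.
\end{align*}
\end{theorem}

In particular, Corollary~\ref{cor:rate} carries over to the maximum norm, with $\Delta\ge\Delta_\infty$ and an extra factor $\kappa^2$.

\section{Examples}
The following examples explain the role of the hypotheses. They are not used in the proofs.

\subsection{Effect of the Diversity Norm}\label{sec:exdiv}
Suppose that Assumption~\ref{as:div} is replaced by one-sided entrywise bounds, as printed in \cite{pmeta}. Reward deviations sum to zero over tasks, and transition deviations sum to zero over next states. Hence Assumption~\ref{as:div} holds with the constants $\sum_j|\sigma_{1,j}|$ and $2|\mathcal S|\sigma_{2,i}$, and our results apply with these.

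A dependence on $|\mathcal S|$ is then unavoidable. Take two tasks, one action, an even number $n$ of states, $R=1$ and $\delta=0$. The common reward $\cR$ is $n$ on half of the states and $-n$ on the rest. Task 1 jumps uniformly into the first half and task 2 into the second, so the entrywise deviations are $\pm1/n$. By \eqref{eq:J}, $J_1\cR=\cR+t$ and $J_2\cR=\cR-t$, where $t=\gamma n/(1+\lambda-\gamma)$. The meta table therefore stays at $Q_0=\cR$, where $g=0$. For fixed $\gamma>0$ and $\lambda^2>8$, the left side of (b) has order $n^2$, whereas the entrywise reading gives $\Sigma^2=O(n)$.

\subsection{The Residual Need Not Be a Gradient}\label{sec:exgrad}
Let $\gamma>0$ and $|\mathcal A|\ge2$. Near a table with a unique greedy action in each state, $J_i^{-1}=((1+\lambda)I-T_i)/\lambda$ is affine with matrix $((1+\lambda)I-\gamma M)/\lambda$. Here $M$ is stochastic, and its columns at nongreedy pairs vanish. A matrix with a zero column and no zero row is not self-adjoint for any positive weights $\nu$. So the Jacobians of $J_i$ and $g_i$ are not self-adjoint either, and $g_i$ is not a gradient field. For such tasks Theorem~\ref{thm:free} is the statement to use.

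\subsection{Effect of the Discount}
Without Assumption~\ref{as:smooth}, the coefficient of $\lambda^2\delta^2$ cannot be an absolute constant. Take $N=R=\beta=1$, $\lambda\ge2$ and $h\le1$. Let the task have one action, zero reward, and transitions $s\mapsto s+1$ on $\mathbb Z/n\mathbb Z$, with $n\ge5$. Put $\varphi=2\pi/n$ and $\gamma=\cos\varphi$.

The map $g$ is linear, and $u(s)=e^{\mathrm i\varphi s}$ is an eigenvector. Its eigenvalue $z$ satisfies $1/z=1+1/\lambda+\mathrm i\cot\varphi$, so $|z|^2\le1-\gamma^2$. Let $\omega=(1-hz)/|1-hz|$ and $Q_c=\operatorname{Re}(\omega^cu)$. Since
\begin{align*}
|\omega-(1-hz)|&\le\bigl|1-|1-hz|^2\bigr|\\
&=h|z|^2(2+2/\lambda-h)\le3h|z|^2,
\end{align*}
this sequence obeys \eqref{eq:meta} and \eqref{eq:delta} with $\lambda\delta=3|z|^2$. Yet for uniform $\nu$ and every $c$,
\[
\|g(Q_c)\|^2=\frac{|z|^2}2\ge\frac{\lambda^2\delta^2}{18(1-\gamma^2)}.
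\]
The errors here are chosen adversarially. The example thus limits any analysis that knows the inner solver only through $\delta$, as ours and that of \cite{pmeta} do.

\section{Conclusions}
The convergence theorem for pMeta-RL follows from one comparison of Bellman equations, one bound on the largest local step, and one descent inequality. This route also removes the restriction on $\lambda$ and the $C^{-1/2}$ term. When the gradient premise fails, contraction gives bounds of the same form with a constant that depends on the discount.

\appendix[Proof of Main Theorems]
\subsection{Some Useful Facts}
Subtracting two instances of \eqref{eq:J} for the same task gives
\begin{equation}\label{eq:Jlip}
(1+\lambda-\gamma)\mx{J_iQ-J_iQ'}\le\lambda\mx{Q-Q'},
\end{equation}
so $J_i$ is a contraction. Together with \eqref{eq:delta}, this shows inductively that all tables of a run are square integrable.

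For a random table $U$, put $\rms{U}=(\E\|U\|^2)^{1/2}$. This is again a seminorm. By \eqref{eq:delta},
\begin{equation}\label{eq:err}
\rms{Z_{i,c,r}-g_i(Y_{i,c,r})}\le\lambda\delta.
\end{equation}
We also use $\frac1N\sum_i\sigma_i\le\sigma$. Within a single round we omit the index $c$ from local quantities.

\subsection{Two Lemmas}
\begin{lemma}\label{lem:div}
Under Assumption~\ref{as:div}, if $\mx{Q}\le B$, then $\mx{J_iQ}\le B$ and $\mx{g_i(Q)-g(Q)}\le\sigma_i+\sigma$ for every $i$.
\end{lemma}

\begin{lemma}\label{lem:round}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\rms{Z_c-g(Q_c)}\le\tfrac12(G_c+\varepsilon).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}
By \eqref{eq:meta}, Assumption~\ref{as:smooth} and $Lh\le1$,
\begin{align*}
\cL(Q_c)-\cL(Q_{c+1})&\ge h\langle g(Q_c),Z_c\rangle-\tfrac h2\|Z_c\|^2\\
&=\tfrac h2\bigl(\|g(Q_c)\|^2-\|Z_c-g(Q_c)\|^2\bigr).
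\end{align*}
Lemma~\ref{lem:round} gives $\E\|Z_c-g(Q_c)\|^2\le\frac12(G_c^2+\varepsilon^2)$. Summing over $c<C$ and taking expectations, we get $\Delta\ge\frac h4\sum_{c<C}(G_c^2-\varepsilon^2)$. This is (a).

Since $Y_{i,c,0}=Q_c$, inequality \eqref{eq:err} and Lemma~\ref{lem:div} give
\begin{equation}\label{eq:b}
\rms{X_{i,c,0}-Q_c}=\frac{\rms{Z_{i,c,0}}}\lambda\le\frac{G_c}\lambda+\delta+\frac{\sigma_i+\sigma}\lambda.
\end{equation}
Squaring and averaging over $i$ gives (b).

For the corollary, $\tau\le Lh/\beta$ implies $\varepsilon^2\le18\lambda^2\delta^2+Wh^2/\beta^2$. With $h_*=(\beta^2\Delta/(WC))^{1/3}$, insert $1/h\le1/\hat\eta_2+1/h_*$ and $h\le h_*$ into (a). \hfill$\blacksquare$

\subsection{Proof of the Lemmas}
\subsubsection{Proof of Lemma~\ref{lem:div}}
Write $X_i=J_iQ$. By \eqref{eq:J},
\[
(1+\lambda)\mx{X_i}\le(1-\gamma)B+\gamma\mx{X_i}+\lambda B,
\]
so $\mx{X_i}\le B$. Assumption~\ref{as:div} then gives $\mx{T_iX_i-\bar TX_i}\le\sigma_i$. Now subtract the equations \eqref{eq:J} for tasks $i$ and $j$. The table $Q$ cancels, leaving
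\begin{align*}
(1+\lambda)\mx{X_i-X_j}&=\mx{T_iX_i-T_jX_j}\\
&\le\sigma_i+\sigma_j+\gamma\mx{X_i-X_j}.
\end{align*}
Hence $\mx{g_i(Q)-g_j(Q)}=\lambda\mx{X_i-X_j}\le\sigma_i+\sigma_j$. Average over $j$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:round}}
Let $m_i=\max_{r<R}\rms{Z_{i,r}}$. After $r$ local steps, $\rms{Y_{i,r}-Q_c}\le\eta rm_i$. So \eqref{eq:err} and the Lipschitz bound give
\begin{equation}\label{eq:key}
\rms{Z_{i,r}-g_i(Q_c)}\le\lambda\delta+L\eta r\,m_i.
\end{equation}
Since $L\eta r\le\tau\le\frac12$, taking the maximum over $r$ yields $m_i/2\le\rms{g_i(Q_c)}+\lambda\delta$. By Lemma~\ref{lem:div}, this is at most $G_c+\sigma_i+\sigma+\lambda\delta$. Now average \eqref{eq:key} over $i$ and $r$. The mean of $L\eta r$ is $\tau/2$, so
\[
\rms{Z_c-g(Q_c)}\le\lambda\delta+\tau(G_c+2\sigma+\lambda\delta)\le\tfrac12(G_c+\varepsilon).
\]
This completes the proof of the main theorem. \hfill$\blacksquare$

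\subsection{Proof of Theorem~\ref{thm:free}}
In this subsection $\rms{\cdot}$ is built from $\mx{\cdot}$; inequality \eqref{eq:err} remains true. Put $p=\lambda/(1+\lambda)$ and $H_i=T_iJ_i$. Equation \eqref{eq:J} says that $g_i(Q)=p(Q-H_iQ)$. By \eqref{eq:Jlip}, $H_i$ is a $\gamma$-contraction, so $g_i$ is $L$-Lipschitz with $L=p(1+\gamma)$.

The contraction $\bar J$ maps the ball of radius $B$ into itself, by Lemma~\ref{lem:div}. Its fixed point $Q^\circ$ therefore lies in that ball, and it is the unique zero of $g$. Thus $\rms{g(Q_c)}\le\Gamma_c$. The tables $v_i=g_i(Q^\circ)$ sum to zero, and $\mx{v_i}\le\sigma_i+\sigma$ by Lemma~\ref{lem:div}.

Fix a round. Put $D_{i,r}=Y_{i,r}-Q^\circ+\eta rv_i$ and $\xi_{i,r}=Z_{i,r}-g_i(Y_{i,r})$. The local update becomes
\begin{align}
D_{i,r+1}&=(1-p\eta)D_{i,r}+p\eta\,U_{i,r},\label{eq:D}\\
U_{i,r}&=H_iY_{i,r}-H_iQ^\circ+\eta rv_i-\xi_{i,r}/p.\nonumber
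\end{align}
Let $d_r$ and $u_r$ be the averages over $i$ of $\rms{D_{i,r}}$ and $\rms{U_{i,r}}$. For $r<R$,
\[
u_r\le\gamma d_r+2(1+\gamma)\eta r\sigma+\lambda\delta/p\le\gamma d_r+(1-\gamma)\rho,
\]
where $\rho=(\lambda\delta+2\tau\sigma)/(p(1-\gamma))$.

Suppose that $d_0=\rms{Q_c-Q^\circ}\le\rho+x$ with $x\ge0$. By \eqref{eq:step}, $p\eta R\le\frac12$. Induction in \eqref{eq:D} then gives $d_r\le\rho+x$ and $u_r\le\rho+\gamma x$ for all $r<R$. The shifts $\eta Rv_i$ cancel in the aggregation \eqref{eq:meta}, so
\[
Q_{c+1}-Q^\circ=(1-\theta)(Q_c-Q^\circ)+\theta U,
\]
where $\theta=\beta(1-(1-p\eta)^R)$ and $U$ is a fixed convex combination of the tables $\frac1N\sum_iU_{i,r}$. From $p\eta R\le\frac12$ we also get $ph/2\le\theta\le ph\le1$. Consequently
\begin{align*}
\rms{Q_{c+1}-Q^\circ}&\le\rho+\bigl(1-(1-\gamma)\theta\bigr)x\\
&\le\rho+\Bigl(1-\frac{Lh}{2\kappa}\Bigr)x.
\end{align*}
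Iterating from $x=\mx{Q_0-Q^\circ}$ and using $L\rho\le\kappa\varepsilon/2$ proves \eqref{eq:geo}.

Squaring \eqref{eq:geo} and summing the geometric series bounds the left side of (a) by $4\kappa\Delta_\infty/(hC)+\kappa^2\varepsilon^2/2$, which proves (a). Finally, $\rms{g_i(Q_c)}\le\Gamma_c+\mx{v_i}$. Hence \eqref{eq:b} holds with $\Gamma_c$ in place of $G_c$, and (b) follows. \hfill$\blacksquare$

\end{document}
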